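# The Minimax Regret of Stochastically Partitioning Experts to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastically partitioning experts problem, i.i.d. points from an unknown distribution cut a $d$-dimensional cube into ever smaller boxes, and each box is an expert. The losses come from an adversary that knows the order of the points in advance. Datta, Moharir and Champati stated an expected regret bound of $O(\sqrt{2^dT\log T})$ and a high probability bound of $O(\log T\sqrt{T\log T})$. We show that, uniformly over $d\le T/\log^2T$, the minimax expected regret equals
$$\sqrt{\frac{dT}{2}\Big(\log T+(\log 2+o(1))\frac{\log T}{\log\log T}\Big)}.$$
The second term is caused by the adversary's foreknowledge. We also show that the best regret achievable with probability $1-\delta$ has order $\min\{T,\sqrt{dT(\log T+u/\log u)}\}$, where $u=\log(T/\delta)$. One algorithm, AdaHedge-S, attains both bounds. It needs neither $T$ nor $\delta$, and it allows arbitrary dependence among the coordinates of a point. A change of algorithm is necessary: the earlier algorithm Hedge-G can suffer regret $\Omega(T/\log T)$ against this adversary.

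## 1 INTRODUCTION

In decision-theoretic online learning, a learner repeatedly spreads a unit of probability over $N$ experts and pays the resulting average of their losses. Its regret is its total loss minus that of the best expert. With losses in $[0,1]$, a tuned version of the Hedge algorithm of Freund and Schapire [1997] keeps the regret after $T$ rounds below $\sqrt{(T/2)\log N}$. Gofer et al. [2013] let the experts branch over time, with each new expert inheriting the past losses of its parent.

Datta et al. [2025] introduced a random form of branching. Each round brings an i.i.d. point of a $d$-dimensional cube, and the cube is cut along the $d$ axis-parallel hyperplanes through that point. The $(t+1)^d$ boxes present in round $t$ are the experts. A learner who knew the final boxes could run Hedge and obtain regret $\sqrt{(dT/2)\log(T+1)}$. In this paper, we determine how much more a learner must pay when it does not know them.

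### 1.1 MOTIVATING APPLICATIONS

The model describes the online tuning of thresholds. In out-of-distribution detection [Vishwakarma et al., 2024], a sample goes to a human if its score falls below a threshold. In hierarchical inference [Moothedath et al., 2024, Al-Atat et al., 2024], a similar rule decides whether a device offloads a task. Thresholds that no observed score separates have behaved identically, so they form one expert.

With one threshold per class, the experts are boxes and $d$ is the number of classes. The scores of different classes are then dependent, and $d$ may be large. This calls for guarantees that hold for every joint distribution and have the correct growth in $d$.

### 1.2 OUR CONTRIBUTIONS

We analyze Hedge-S, which splits the weight of a box among its children, and an adaptive version, AdaHedge-S. Our results are as follows.

– **Expected regret.** We determine the first two terms of the minimax expected regret, with their constants, as displayed in the abstract (Theorems 4.4 and 5.2). The bound stated by Datta et al. [2025] is $O(\sqrt{2^dT\log T})$. Their refinement in Remark 3 also has a term exponential in $d$.

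– **Sample-path regret.** For every fixed $c>0$, AdaHedge-S has regret at most $(1+o(1))\sqrt{(dT/2)\log T}$ with probability $1-T^{-c}$. This removes the extra factor $\log T$ (or $\log\log T$ when $d=1$) from the earlier bound, which answers a question of Datta et al. More generally, its regret has the optimal order jointly in $T$, $d$ and $\delta$ (Theorems 5.2 and 5.3). The guarantee holds at all large times simultaneously, which answers their question about anytime policies.

– **The effect of foreknowledge.** The analysis of Hedge-G requires that past losses carry no information about future points. Against the adversary defined by Datta et al., Hedge-G can have regret $\Omega(T/\log T)$ (Proposition 4.5).

## 2 RELATED WORK

The closest work is that of Datta et al. [2025], who proposed Hedge-G and AdaHedge-G and gave an $\Omega(\sqrt{dT\log T})$ lower bound. Their proofs for $d>1$ take the coordinates of a point to be independent. Section 4.1 compares the results in more detail.

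Gofer et al. [2013] obtained regret of order $\sqrt{T\log\Pi}$ for branching experts, where $\Pi$ is the product of the branching degrees along the lineage of the best expert. Our Theorem 4.1 is a bound of this type. In one dimension the lineages form a random binary search tree, whose height is about $4.311\log T$ [Devroye, 1986]. The order $\sqrt{dT\log T}$ can be obtained by combining these works, and we do not claim it as new. Even with the constant of Theorem 4.1, that route exceeds the optimum by a factor $\sqrt{4.311\log2}\approx1.73$. Wu et al. [2021] extended branching experts to stochastic losses. Mourtada and Maillard [2017] studied growing sets of experts that do not inherit losses.

Lazaric and Munos [2009] studied i.i.d. features with adversarial labels, and restarted Hedge on the classes induced by the sample seen so far. We use the same kind of restart. Wu et al. [2023] introduced the expected worst-case regret, in which the labels may depend on the whole sample; our upper bounds hold in this sense. Blanchard [2024] treated smoothed features with an unknown base measure. These works bound the regret for a hypothesis class up to constant or logarithmic factors. In our problem, every box may receive its own loss in every round.

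Several of our tools are borrowed. Lemma 4.2 uses the profile martingale of Jabbour-Hattab [2001]. AdaHedge-S combines learners by the Prod rule [Cesa-Bianchi et al., 2007], with multiple rates and starting times as in Gaillard et al. [2014] and Daniely et al. [2015]. For a large fixed set of experts, Cai et al. recently attained the fixed-horizon leading constant without knowing the horizon; see the account in Calder and Drenska [2026]. Our lower bounds use the random sets of Gravin et al. [2023] to pass from comparison-based learners to all learners.

## 3 STOCHASTICALLY PARTITIONING EXPERTS SETTING

Write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. All implied constants are universal, and all $o(\cdot)$ terms are uniform in $d$ as $T\to\infty$.

The points $X_1,X_2,\dots$ are i.i.d. from an unknown distribution $\mu$ on $\mathbb B=[0,1]^d$. We assume only that the one-dimensional marginals of $\mu$ have no atoms, so that there are no ties. The first $t$ points divide each axis into $t+1$ intervals. An expert of round $t$ is a product of such intervals, and we index these experts by position, using $\mathcal B_t=[t+1]^d$. For $i\in\mathcal B_t$ and $v\le t$, let $i_v\in\mathcal B_v$ be the ancestor of $i$, that is, the box of round $v$ containing it.

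In round $t$, the learner sees $X_t$ and chooses a distribution $\boldsymbol p_t$ on $\mathcal B_t$. It then sees $\boldsymbol l_t\in[0,1]^{\mathcal B_t}$ and pays $\langle\boldsymbol p_t,\boldsymbol l_t\rangle$. Its regret on the rounds $(s,t]$ is
$$\hat R_{s,t}=\sum_{v=s+1}^t\langle\boldsymbol p_v,\boldsymbol l_v\rangle-\min_{i\in\mathcal B_t}\sum_{v=s+1}^tl_v(i_v).$$
For $s<v<t$, we have
$$\hat R_{s,t}\le t-s,\qquad \hat R_{s,t}\le\hat R_{s,v}+\hat R_{v,t}.\tag{1}$$
The *sample-path regret* is $\hat R_T=\hat R_{0,T}=L_T-L_T^*$, where $L_T$ is the learner's loss and $L_T^*$ is the best expert's loss. The *expected regret* is $R_T=\mathbb E[\hat R_T]$.

The *rank* of $X_t$ in coordinate $r$ is $\rho_t^r=|\{v\le t:X_v^r\le X_t^r\}|$. It is the position of the interval that $X_t$ splits. The ordering of $X_1^r,\dots,X_T^r$ is uniform, and orderings correspond bijectively to rank sequences. Hence, for each fixed $r$, the ranks $\rho_t^r$ are independent and uniform on $[t]$. Ranks in different coordinates may be dependent.

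An *order-aware adversary* is a map from all the ranks $(\rho_t^r)_{t\le T,r\le d}$ to a loss sequence. This is the adversary of Datta et al. [2025, Section 3]. The minimax expected regret is
$$\mathcal V_{T,d}=\inf_{\text{learner}}\ \sup_{\mu,\ \text{order-aware adversary}}R_T,$$
where the learner may be randomized and may know $T$.

**Remark 1:** Our upper bounds hold for all loss sequences simultaneously. They therefore also cover adversaries that know the points themselves or react to the learner.

## 4 THE HEDGE-S ALGORITHM: REGRET ANALYSIS

Hedge-S starts after a given round $s$ with uniform weights. When a box is cut, its children share its weight.

**Algorithm 1** Hedge-S$(s,\eta)$

1. Give each expert in $\mathcal B_s$ the weight $(s+1)^{-d}$.
2. In each round $t>s$:
   - Observe $X_t$ and divide the weight of each expert equally among its children. An uncut box is its own only child.
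   - Play $\boldsymbol p_t$ proportional to the weights.
   - Multiply the weight of each $i\in\mathcal B_t$ by $e^{-\eta l_t(i)}$.

Fix $s$. The *depth* of an interval of round $t\ge s$ is the number of rounds in $(s,t]$ in which the interval containing it was split. Let $D^r_{s,t}$ be the largest depth in coordinate $r$, and put
$$D_{s,t}=\frac1d\sum_{r=1}^dD^r_{s,t},\qquad K_{s,t}=d\big(\log(s+1)+D_{s,t}\log2\big).$$
These quantities are nondecreasing in $t$ and do not depend on the losses.

**Theorem 4.1.** *For all points and losses, Hedge-S$(s,\eta)$ satisfies*
$$\hat R_{s,t}\le\frac{\eta(t-s)}8+\frac{K_{s,t}}\eta.$$

*Proof.* Let $W_v$ be the total weight after round $v$, so $W_s=1$. Dividing weights preserves their total. Hoeffding's lemma therefore gives
$$\log(W_v/W_{v-1})\le-\eta\langle\boldsymbol p_v,\boldsymbol l_v\rangle+\eta^2/8.$$
A box cut in $c$ coordinates has $2^c$ children. Thus, along the lineage of $i\in\mathcal B_t$, the number of halvings is the sum of the depths of the sides of $i$. This sum is at most $dD_{s,t}$. Bounding $W_t$ below by the weight of $i$ gives
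$$\log W_t\ge-K_{s,t}-\eta\sum_{v=s+1}^tl_v(i_v).$$
Sum the first inequality over $v$ and compare it with the second. □

The depths are of order $\log T$ when $s=0$. The next two lemmas show that they are smaller by a factor $\log\log T$ when $s$ is within a polylogarithmic factor of $T$.

**Lemma 4.2.** *For $1\le s<t$ and $z\ge1$, we have $\mathbb E[z^{D_{s,t}}]\le(s+1)(t/s)^{2z}$.*

For $u\ge3$, define
$$\psi(u)=\frac{u\,(1+6/\log u)}{\log u-2\log\log u}.$$
As $u\to\infty$,
$$\psi(u)=\Big(1+O\Big(\frac{\log\log u}{\log u}\Big)\Big)\frac u{\log u}.\tag{2}$$

**Lemma 4.3.** *Let $1\le s<t$ and $u\ge3$.*

*(i) $\mathbb P\big(D_{s,t}>u+2e\log(t/s)\big)\le(s+1)e^{-u}$.*

*(ii) If $t/s\le u^3$, then $\mathbb P\big(D_{s,t}>\psi(u)\big)\le(s+1)e^{-u}$.*

Both lemmas are proved in Appendix A. When $T$ is known, a single restart suffices.

**Corollary 4.3.1.** *Let $T$ be large and $s=\lceil T/\log T\rceil$. Play arbitrarily in round 1, use Hedge-S$(1,\eta_1)$ until round $s$, and then use Hedge-S$(s,\eta_2)$. For suitable $\eta_1,\eta_2$ depending only on $T$ and $d$,*
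$$R_T\le\sqrt{\frac{dT}2\big(\log T+\psi(\log T)\log2\big)}+O(\sqrt{dT}).$$

*Proof.* For $z>1$ and $1\le a<t$, Jensen's inequality and Lemma 4.2 give
$$\mathbb E[D_{a,t}]\le\frac{\log(a+1)+2z\log(t/a)}{\log z}.$$
Taking $z=e$ yields $\mathbb E[K_{1,s}]\le5d\log T$. Taking $z=\log T/(\log\log T)^2$ yields $\mathbb E[D_{s,T}]\le\psi(\log T)$. Take expectations in Theorem 4.1, tune each rate to the corresponding bound, and add the results using (1). □

**Lower bound:** Both terms under the square root are necessary.

**Theorem 4.4.** *Uniformly over $1\le d\le T/\log^2T$,*
$$\mathcal V_{T,d}=\sqrt{\frac{dT}{2}\Big(\log T+(\log 2+o(1))\frac{\log T}{\log\log T}\Big)}.$$
*The same holds if $\mu$ is restricted to product distributions with a density.*

The upper bound is Corollary 4.3.1 together with (2). The lower bound is proved in Appendix C, and its idea is as follows. Among roughly $T$ intervals, a few will be split about $\log T/\log\log T$ times along one lineage near the end of the game. The adversary arranges for these intervals to lead when the splits begin, while the losses look like fair coin flips to the learner. Each split then leaves one more bit per coordinate to be learned. When $d$ is small, the adversary keeps many such lineages in competition, which forces the learner to pay the full price for each bit.

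### 4.1 PERFORMANCE COMPARISON

Hedge-G gives every child the whole weight of its parent. Equivalently, it plays each $i\in\mathcal B_t$ with probability proportional to $\exp(-\eta\sum_{v<t}l_v(i_v))$. An order-aware adversary can make an expert the leader just before it is split.

**Proposition 4.5.** *Let $d=1$, let $T$ be large, and let $100\log T/T\le\eta\le1$. There is an order-aware adversary against which Hedge-G has $R_T\ge T/(1200\log T)$ for every $\mu$.*

*Proof.* Let $m=\lceil\eta^{-1}\log T\rceil+1$, so that $m\le3\eta^{-1}\log T\le3T/100$. Choose at least $T/(8m)$ disjoint blocks $(s,s+2m]\subseteq[T]$ with $s\ge T/2$.

For one block, let $I$ be the interval of round $s$ that contains $X_{s+m+1}$. Call the block *active* if $I$ contains none of $X_{s+1},\dots,X_{s+m}$. This is determined by the ranks and has probability at least $(s+1-m)/(s+1+m)\ge1/2$.

In the first half of an active block, give loss 0 to $I$ and loss 1 elsewhere. In the second half, give loss 1 to the descendants of $I$ and loss 0 elsewhere. All other losses are 0. Every expert loses $m$ in each active block, so all experts are tied between blocks.

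Put $f(x)=x/(1+x)$ and $x_j=e^{\eta j}/s$ for $0\le j<m$. In round $s+1+j$ of an active block, the learner loses at least $1-f(x_j)$. In round $s+2m-j$, there are at least two descendants of $I$, each leading by $j+1$, and at most $4s/3$ other experts. The learner then loses at least $f(3x_j/2)$. The block therefore contributes at least
$$\sum_{j=0}^{m-1}\big(f(3x_j/2)-f(x_j)\big)$$
to the regret. All terms are nonnegative. At least $\lfloor1/\eta\rfloor\ge1/(2\eta)$ of them have $x_j\in[1/e,1]$, and each of these is at least $1/12$. Hence
$$R_T\ge\frac T{8m}\cdot\frac12\cdot\frac1{24\eta}\ge\frac T{1200\log T}.\qquad\square$$

**Remark 2:** This range of $\eta$ includes the rate in Corollary 4.3.1 of Datta et al. [2025], so that corollary needs a weaker adversary than the one they define. The proof of their Lemma 4.3 treats the current weights as fixed given the past ranks. It is valid if each $\boldsymbol l_t$ depends only on the ranks up to round $t$ and the coordinates are independent.

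In that case, the new experts of round $t$ multiply the total weight by a factor of mean $(1+1/t)^d$. Applying Jensen's inequality to its logarithm, their argument gives $R_T\le\sqrt{(dT/2)\log(T+1)}$ after tuning. The second term of Theorem 4.4 is thus absent without foreknowledge for product distributions.

## 5 ADAHEDGE-S: HEDGE-S WITH ADAPTIVE START AND LEARNING RATE

The best starting round depends on $T$, and the best learning rate depends on the realized depths. AdaHedge-S learns both. An *agent* is a triple $a=(j,\eta,\lambda)$ with
$$j\ge1,\qquad\eta\in\{2^{2-m/j}:m=0,\dots,j(j+2)\},\qquad\lambda\in\{2^{-1},\dots,2^{-j}\}.$$
It is active in the rounds $t>2^j$, in which it proposes the distribution $\boldsymbol p_t^a$ of Hedge-S$(2^j,\eta)$. We write $\lambda_a$ for its third entry. In round $t$, only $O(\log^3t)$ distinct copies of Hedge-S are running.

**Algorithm 2** AdaHedge-S

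1. Play uniformly in rounds 1 and 2.
2. In each round $t\ge3$:
   - Set $v_a=1$ for each newly active agent.
   - Play $\boldsymbol p_t=\sum_a\lambda_av_a\boldsymbol p_t^a\big/\sum_a\lambda_av_a$, summing over active agents.
   - For each active agent, multiply $v_a$ by $1+\lambda_a\langle\boldsymbol p_t-\boldsymbol p_t^a,\boldsymbol l_t\rangle$.

We first give a bound that holds on every sample path.

**Theorem 5.1.** *If $s=2^j<t\le s^2$, then for all points and losses AdaHedge-S satisfies*
$$\hat R_{s,t}\le(1+j^{-2})\sqrt{(t-s)K_{s,t}/2}+5\sqrt{(t-s)\log(2j)}.$$

*Proof.* Put $n=t-s$ and $\eta^*=\sqrt{8K_{s,t}/n}$. If $\eta^*>4$, then $\sqrt{nK_{s,t}/2}>n$ and (1) suffices. Otherwise $\eta^*\in[2^{-j},4]$, because $K_{s,t}>1$ and $n\le4^j$. Some grid value $\eta$ then has $|\log(\eta/\eta^*)|\le1/j$. By Theorem 4.1, the regret of Hedge-S$(s,\eta)$ on $(s,t]$ is at most
$$\sqrt{nK_{s,t}/2}\,\cosh(1/j)\le(1+j^{-2})\sqrt{nK_{s,t}/2}.\tag{3}$$

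The choice of $\boldsymbol p_v$ ensures that the multiplicative updates preserve $\sum_av_a$. There are $j'(j'+1)^2$ agents with first entry $j'$, and only those with $j'<2j$ are active by round $t$. Hence every $v_a$ is at most $(2j)^4$ after round $t$. Put $\Lambda=4\log(2j)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, each agent $a=(j,\eta,\lambda)$ satisfies
$$\sum_{v=s+1}^t\langle\boldsymbol p_v-\boldsymbol p_v^a,\boldsymbol l_v\rangle\le\frac\Lambda\lambda+\lambda n.$$
If $\Lambda\le n$, some grid value $\lambda$ lies in $[\frac12\sqrt{\Lambda/n},\sqrt{\Lambda/n}]$, and the right side is at most $\frac52\sqrt{\Lambda n}$. If $\Lambda>n$, the left side is at most $n\le\sqrt{\Lambda n}$. Adding (3) completes the proof. □

The regret guarantees follow by combining this bound with Lemma 4.3.

**Theorem 5.2.** *There are universal constants $C$ and $T_0$ such that, with $\epsilon_T=C\log\log\log T/\log\log T$, AdaHedge-S satisfies the following for every $d$ and $\mu$.*

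*(i) For every $T\ge T_0$,*
$$\mathbb E\Big[\sup_{\boldsymbol l_1,\dots,\boldsymbol l_T}\hat R_T\Big]\le\sqrt{\frac{dT}2\Big(\log T+(\log2+\epsilon_T)\frac{\log T}{\log\log T}\Big)}.$$

*(ii) For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T\ge T_0$ and all loss sequences,*
$$\hat R_T\le\sqrt{\frac{dT}2\Big(\log T+(\log2+\epsilon_T)\frac{\log(T/\delta)}{\log\log(T/\delta)}\Big)}.$$

*Proof.* We begin with (ii). For each large integer $n$, define
$$s_0=2^{\lceil n/2\rceil},\qquad s_1=2^{n-\lceil2\log_2n\rceil},\qquad u_n=\log(2^{n+2}/\delta).$$
Then $s_0<s_1<2^{n-1}$ and $2^n\le s_0^2$. Moreover,
$$2^n/s_1\le2n^2\le u_n^3,\qquad(s_1+1)e^{-u_n}\le\frac\delta{2n^2}.$$
By Lemma 4.3 and a union bound, with probability at least $1-\delta$, for all large $n$,
$$D_{s_0,s_1}\le7u_n,\qquad D_{s_1,2^n}\le\psi(u_n).\tag{4}$$

Assume (4). Given $T$, take $n=\lceil\log_2T\rceil$ and write
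$$u=\log(T/\delta),\qquad H=\log T+\frac{u\log2}{\log u},\qquad\varepsilon=\frac{\log\log\log T}{\log\log T}.$$
If $u>T^2$, the claimed bound exceeds $T$, so suppose $u\le T^2$. Then $u=O(H\log T)$. Since $u\le u_n\le u+\log8$ and $s_1=O(T/\log^2T)$, equations (2) and (4) give
$$s_1K_{s_0,s_1}=O\Big(\frac{dTH}{\log T}\Big),\qquad K_{s_1,T}\le d\Big(H+O\Big(\frac{\varepsilon u}{\log u}\Big)\Big).$$
By (1), $\hat R_T\le s_0+\hat R_{s_0,s_1}+\hat R_{s_1,T}$, and $s_0\le2\sqrt T$. Applying Theorem 5.1 to the last two terms yields
$$\hat R_T\le\Bigg(1+O\bigg(\sqrt{\frac{\log\log T}{\log T}}\bigg)\Bigg)\sqrt{\frac{dT}2\Big(H+O\Big(\frac{\varepsilon u}{\log u}\Big)\Big)}.$$
Because $u\ge\log T$, we have $H\le2(\log\log T)\,u/\log u$. Also $(\log\log T)^{3/2}/\sqrt{\log T}=O(\varepsilon)$. The prefactor can therefore be absorbed into the term $O(\varepsilon u/\log u)$, which proves (ii).

For (i), let $G=\sup_{\boldsymbol l}\hat R_T$. It is a nonnegative function of the ranks. Take $\delta=e^{-x}$ in (ii) and use $u/\log u\le(\log T+x)/\log\log T$. This gives $\mathbb P(G^2>A+Bx)\le e^{-x}$ for all $x>0$, where
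$$B=\frac{dT(\log2+\epsilon_T)}{2\log\log T},\qquad A=\frac{dT}2\log T+B\log T.$$
Hence $\mathbb E[G]\le\sqrt{A+B}$, which is (i) after enlarging $C$. □

The dependence on $\delta$ in part (ii) has the best possible order.

**Theorem 5.3.** *There are universal constants $c,\delta_0,T_0>0$ with the following property. Let $d\ge1$, $T\ge T_0$, $0<\delta\le\delta_0$ and $u=\log(T/\delta)$. For every learner, there are a distribution $\mu$ with a density and an order-aware adversary such that*
$$\mathbb P\Big(\hat R_T\ge c\min\Big\{T,\sqrt{dT\big(\log T+u/\log u\big)}\Big\}\Big)>\delta.$$

The proof is in Appendix D. For fixed $d$, Theorems 5.2 and 5.3 show that regret $O(\sqrt{dT\log T})$ is achievable with probability $1-\delta$ exactly when $\log(1/\delta)=O(\log T\log\log T)$. If $\log(1/\delta)=o(\log T\log\log T)$, AdaHedge-S also retains the leading constant $1/\sqrt2$.

## 6 CONCLUDING REMARKS

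We determined the minimax expected regret for stochastically partitioning experts to second order, and the optimal high probability regret up to a universal constant. Learning the partition online costs nothing in the leading term. Against an order-aware adversary, it multiplies the effective number of experts per coordinate by $2^{(1+o(1))\log T/\log\log T}$.

Three questions remain open: *(i)* the exact constant in the $\delta$-dependent term for very small $\delta$; *(ii)* the optimal joint dependence on $d$ and $\delta$ for product distributions, since the proof of Theorem 5.3 uses dependent coordinates; and *(iii)* the second-order term when $\mu$ is known to the learner.

## A PROOFS OF LEMMAS 4.2 AND 4.3

Fix a coordinate $r$. For $v\ge s$, let $F_v$ be the sum of $z^{\mathrm{depth}(I)}$ over the intervals $I$ of round $v$, so $F_s=s+1$. In round $v>s$, a uniformly chosen one of the $v$ intervals is replaced by two intervals whose depth is larger by one. Thus
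$$\mathbb E[F_v\mid\rho_1^r,\dots,\rho_{v-1}^r]=\Big(1+\frac{2z-1}v\Big)F_{v-1}.$$
It follows that
$$\mathbb E[z^{D^r_{s,t}}]\le\mathbb E[F_t]\le(s+1)\exp\Big(2z\sum_{v=s+1}^t\frac1v\Big)\le(s+1)(t/s)^{2z}.$$
By convexity, $z^{D_{s,t}}\le\frac1d\sum_rz^{D^r_{s,t}}$. This proves Lemma 4.2 for any dependence among the coordinates.

For $z>1$, Markov's inequality now gives
$$\mathbb P\Big(D_{s,t}>\frac{u+2z\log(t/s)}{\log z}\Big)\le(s+1)e^{-u}.$$
Part (i) of Lemma 4.3 is the case $z=e$. For part (ii), take $z=u/\log^2u>1$ and note that $2z\log(t/s)\le6u/\log u$. □

## B TOOLS FOR THE LOWER BOUNDS

### B.1 Reduction to ranks

Call a learner *rank-based* if it uses only the ranks, the losses and its own randomness.

**Lemma B.1.** *Fix $T$, $d$, $\gamma>0$ and a distribution $\mu_0$ on $\mathbb B$ with uniform marginals. There is a random distribution $\mu$, taking finitely many values, with the following properties.*

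*(i) Each value of $\mu$ has a density, and is a product distribution if $\mu_0$ is.*

*(ii) For every learner $\mathcal A$ there is a rank-based learner $\mathcal A'$ such that, against every order-aware adversary, the laws of $\hat R_T$ for $(\mathcal A,\mu)$ and $(\mathcal A',\mu_0)$ are within $\gamma$ in total variation.*

*Proof.* Gravin et al. [2023, Lemma 2.4] prove the following. For all $N$ and $\gamma'>0$, there are an integer $N'$ and a random sequence $a_1<\dots<a_N$ in $[N']$ such that the laws of $(a_i)_{i\in I}$ and $(a_i)_{i\in J}$ are within $\gamma'$ whenever $|I|=|J|$. Choose $N\ge T$ and $\gamma'$ with $dT^2/N+dT\gamma'\le\gamma$, and take independent copies $a^1,\dots,a^d$.

Let $X'_t$ be i.i.d. from $\mu_0$, and let the $\omega_t^r$ be independent and uniform on $[0,1]$. Set
$$J_t^r=\lceil NX_t'^{\,r}\rceil,\qquad y_t^r=a^r_{J_t^r},\qquad X_t^r=(y_t^r-\omega_t^r)/N'.$$
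Given $a^1,\dots,a^d$, the points $X_t$ are i.i.d., and their law $\mu$ satisfies (i). Except with probability $dT^2/N$, the indices $J_1^r,\dots,J_T^r$ are distinct for every $r$. In that case $X$ and $X'$ have the same ranks.

We now simulate the values $y_t^r$ online from the ranks, independently in each coordinate. Given the first $t$ ranks, let $\nu_t$ be the law of $a_1,\dots,a_t$ rearranged to have those ranks. The marginal of $\nu_t$ on its first $t-1$ entries is within $\gamma'$ of $\nu_{t-1}$. Draw $\tilde y_t$ from the conditional law under $\nu_t$ of the last entry, given that the earlier entries are $\tilde y_1,\dots,\tilde y_{t-1}$. If this law is undefined, choose $\tilde y_t\in[N']$ arbitrarily.

By induction, the law of $(\tilde y_t)_{t\le T}$ is within $(T-1)\gamma'$ of $\nu_T$. Given any $X'$ with distinct indices, the law of $(y_t^r)_{t\le T}$ is within $\gamma'$ of $\nu_T$, and these sequences are independent over $r$. Put $\tilde X_t^r=(\tilde y_t^r-\omega_t^r)/N'$. Then the pairs (ranks of $X'$, $\tilde X$) and (ranks of $X$, $X$) are within $\gamma$ in total variation.

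Let $\mathcal A'$ feed $\tilde X_t$ and the true losses to $\mathcal A$ and play its output, which is a distribution on $[t+1]^d$. In both games, the regret is the same function of the pair above and of the randomness of $\mathcal A$. This proves (ii). □

It therefore suffices to construct a joint law of ranks and losses that defeats every rank-based learner, with the ranks distributed as under $\mu_0$. Our losses take finitely many values, so their conditional law given the ranks is a finite mixture of order-aware adversaries. After applying Lemma B.1, averaging selects one adversary and one value of $\mu$.

### B.2 Contests

All our loss sequences are built from *contests*. A contest has a set of rounds and a family of disjoint regions, the contestants, each of which is a union of experts. In each of its rounds, every contestant receives a fresh fair sign $\chi\in\{-1,1\}$, and all experts inside it have loss $(1-\chi)/2$. Any loss not set by a contest equals $1/2$. The *score* of a contestant is the sum of its signs. Contestants are ordered by decreasing score, with ties broken uniformly at random.

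Let $\Phi(n,N)$ be the expected winning score with $n$ rounds and $N$ contestants. Define
$$\kappa(\alpha)=\tfrac{1+\alpha}2\log(1+\alpha)+\tfrac{1-\alpha}2\log(1-\alpha),\qquad0\le\alpha\le1.$$
Its power series gives $\alpha^2/2\le\kappa(\alpha)\le\alpha^2/2+\alpha^4/4$. Consequently,
$$\kappa(\alpha)=y\le\tfrac12\quad\Longrightarrow\quad\alpha\ge\sqrt{2y/(1+y)}\ge\sqrt{2y}\,(1-y).\tag{5}$$
We need the following standard estimates.

**Lemma B.2.** *(i) Let $Z$ be the maximum of finitely many sums, each of $n$ distinct members of one family of independent fair signs. Then $\operatorname{Var}(Z)\le2n$. In particular, $\mathbb P(Z\ge x)\ge1/3$ implies $\mathbb E[Z]\ge x-3\sqrt n$.*

*(ii) If $\log N\le n/2$, then $\Phi(n,N)\ge\sqrt{2n\log N}\,(1-n^{-1}\log N)-7\sqrt n$.*

*(iii) If $N\ge2$, then $\Phi(n,N)\ge c\min\{n,\sqrt{n\log N}\}$ for a universal $c>0$.*

*Proof.* (i) Let $Z^{(i)}$ be the value of $Z$ after resampling sign $i$. The Efron–Stein inequality states that $\operatorname{Var}(Z)\le\sum_i\mathbb E[(Z-Z^{(i)})_+^2]$. Only the $n$ signs of a maximizing sum can lower $Z$. Each changes with probability $1/2$ and lowers $Z$ by at most 2, so the variance is at most $2n$. The second claim is Chebyshev's inequality.

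(ii) Choose $\alpha<1$ with $n\kappa(\alpha)=\log N$, and let $S$ be a sum of $n$ fair signs. We claim that $\mathbb P(S\ge\alpha n-4\sqrt n)\ge1/(2N)$. This is clear if $\alpha n\le4\sqrt n$. Otherwise, $[\alpha n-4\sqrt n,\alpha n]\subset(0,n)$ contains at least $\sqrt n$ possible values $x$ of $S$. By the binomial estimate of Ash [1965, Lemma 4.7.1], each has
$$\mathbb P(S=x)\ge\frac{e^{-n\kappa(x/n)}}{\sqrt{2n}}\ge\frac1{N\sqrt{2n}},$$
which proves the claim. The winning score thus reaches $\alpha n-4\sqrt n$ with probability at least $1-e^{-1/2}>1/3$. Now apply (i) and (5).

(iii) Put $x=\min\{\log N,n/2\}$. If $x\le1000$, use $\Phi(n,N)\ge\Phi(n,2)\ge\sqrt n/2$, which follows from Khintchine's inequality. Otherwise, apply (ii) to $\lfloor e^x\rfloor$ of the contestants. □

## C PROOF OF THEOREM 4.4

We prove the lower bound for rank-based learners, with $\mu_0$ uniform on $\mathbb B$. Lemma B.1 with $\gamma=1/T$ then transfers it to all learners and to a product distribution with a density, at an additive cost of at most 2. Throughout, $T$ is large.

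**Step 1: Parameters.** Put
$$\tau=\log T,\qquad b=(\log\tau)^{1/3},\qquad k=\Big\lfloor\Big(1-\frac3b\Big)\frac\tau{\log\tau}\Big\rfloor,$$
$$\Gamma=d(\tau+k\log2),\qquad\Delta=\frac{\sqrt{dT\tau}}{\log\tau}.$$
It suffices to show that $R_T\ge\sqrt{T\Gamma/2}-o(\Delta)$.

If $d\le b$, let $h=b^2$ and $M=\lceil e^{k(h-d\log2+1/b)}\rceil$. If $d>b$, let $h=d\log2$ and $M=1$. In both cases, set
$$\theta=\frac{kh}\Gamma,\qquad n=\Big\lfloor\frac{Th}\Gamma\Big\rfloor,\qquad w=\Big\lfloor\frac T{\tau\log\tau}\Big\rfloor,\qquad s_0=\Big\lfloor\frac T\tau\Big\rfloor,\qquad s_1=T-k(w+n).$$
These choices give
$$\theta\le\frac1b,\qquad\log M\le\frac\tau b,\qquad\log M=k(h-d\log2)+o(k),\qquad n\ge\frac T{2\tau},\qquad\frac hn=O\Big(\frac1\tau\Big).\tag{6}$$
The last estimate uses $d\le T/\tau^2$. Divide the rounds $(s_1,T]$ into $k$ *stages*. Each stage consists of a *window* of $w$ rounds followed by $n$ contest rounds.

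**Step 2: Generating the ranks from hidden labels.** In each coordinate $r$, the intervals of round $t$ carry distinct labels in $[t+1]$. The initial interval has label 1. Draw all $\pi_t^r$ independently, with $\pi_t^r$ uniform on $[t]$. In round $t$, the label $\pi_t^r$ is *hit*: its interval is split, the left part keeps the label, and the right part gets the label $t+1$. The position of this interval defines $\rho_t^r$.

We also relabel intervals at fixed times, using permutations $\sigma^r$ of $[s_0]$ and bits $\xi^r_{a,j}$.

- After round $s_1$, each label $a\in[s_0]$ is replaced by $\sigma^r(a)$.
- Suppose that $a\in[s_0]$ is hit in window $j$, and let $a'$ be the label created by its first hit in that window. At the end of stage $j$, the labels $a$ and $a'$ are exchanged if $\xi^r_{a,j}=1$. These pairs are disjoint.

For fixed $(\sigma,\xi)$, the labelling just before round $t$ depends only on the earlier values of $\pi$. Hence the ranks are independent and uniform, over both $t$ and $r$. They therefore have the law induced by $\mu_0$, provided that $(\sigma,\xi)$ is independent of $\pi$.

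**Step 3: Lucky labels.** Call $a\in[s_0]$ *lucky* in coordinate $r$ if it is hit in every window. This depends only on $\pi^r$ and has probability at least $q=(w/(2T))^k$. Put $g=\lfloor s_0/M\rfloor$. Then
$$\log(1/q)\le k(\log\tau+\log\log\tau+2)\le\tau-3\tau/b+o(\tau/b),$$
while $\log g\ge\tau-\tau/b-o(\tau/b)$ by (6). Thus $gq\ge e^{\tau/b}$.

The indicators $\mathbb 1\{\pi_t^r=a\}$ of independently thrown balls are negatively associated [Dubhashi and Ranjan, 1998]. In particular, for decreasing events that depend on disjoint sets of these indicators, the probability of the intersection is at most the product of the probabilities. A given set of $g$ labels therefore contains no lucky label with probability at most $(1-q)^g$. Apply this to $M$ disjoint sets in each coordinate. Every coordinate has at least $M$ lucky labels, except with probability
$$dM\exp(-e^{\tau/b})\le1/T.\tag{7}$$

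**Step 4: The losses.** In the rounds $(s_0,s_1]$, run a *selection contest* among the $s_0^d$ experts of round $s_0$ whose labels all lie in $[s_0]$. Its signs are indexed by label vectors and are independent of $\pi$. Let $W_1,\dots,W_M\in[s_0]^d$ be the label vectors of the top $M$ contestants, and let $Y_1,\dots,Y_M$ be their scores.

Let $\mathcal E$ be the event that, in every coordinate $r$, there are at least $M$ lucky labels and $W_1^r,\dots,W_M^r$ are distinct. By symmetry, $(W_m)$ is a uniformly random tuple of distinct vectors. Together with (7), this gives $\mathbb P(\mathcal E^c)\le1/T+d\binom M2/s_0$. Since $M>1$ only when $d\le b$, we obtain from (6) that
$$T\,\mathbb P(\mathcal E^c)\le T^{o(1)}=o(\Delta).\tag{8}$$
If $\mathcal E$ fails, draw $(\sigma,\xi)$ uniformly and run no further contests.

On $\mathcal E$, let $a_1^r,\dots,a_M^r$ be the smallest lucky labels in coordinate $r$. Independently for each $r$, draw $\sigma^r$ uniformly subject to $\sigma^r(W_m^r)=a_m^r$ for all $m$. From then on, call the expert currently labelled $(a_m^1,\dots,a_m^d)$ *candidate $m$*. After the first relabelling, it lies inside the contestant $W_m$.

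At the end of window $j$, consider for each $m$ the $2^d$ experts whose label in each coordinate $r$ is $a_m^r$ or $(a_m^r)'$. Index them by $\{0,1\}^d$, with 1 standing for the primed label. They all lie inside the box that was candidate $m$ at the start of the stage. These families are disjoint for different $m$.

Run a contest within each family for the next $n$ rounds, and let $Z_{m,j}$ be its winning score. Set $(\xi^r_{a_m^r,j})_{r\le d}$ equal to the index of the winner. After the exchange of labels, candidate $m$ lies inside that winner. All remaining bits of $\xi$ are independent and fair.

The signs of these contests are indexed by the round, by $m$ and by $\{0,1\}^d$. We draw them independently of $\pi$ and of the selection contest, whether or not they are used. Thus $U_m=\sum_{j=1}^kZ_{m,j}$ is always defined.

**Step 5: The ranks and the learner's loss.** Condition on $\pi$ and $\mathcal E$. The tuples $(W_m^r)_{m\le M}$ are then independent over $r$, and each is uniform among tuples of distinct labels. Hence the $\sigma^r$ are independent uniform permutations. The indices of the stage winners are independent, uniform, and independent of $\sigma$. So $(\sigma,\xi)$ is uniform. The same is true given $\pi$ and $\mathcal E^c$. Therefore $(\sigma,\xi)$ is independent of $\pi$, and the ranks have the required law by Step 2.

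Each relabelling takes place after the contest that determines it. So the signs of round $t$ are independent of the ranks up to round $t$, the earlier losses, and the positions of the current contestants, taken jointly. Every rank-based learner therefore has $\mathbb E[L_T]=T/2$.

On $\mathcal E$, the final candidate $m$ has total loss $(T-Y_m-U_m)/2$. This expression is nonnegative on $\mathcal E^c$ as well. Let $m^*$ maximize $U_m$, with ties broken uniformly. By (8),
$$R_T\ge\tfrac12\mathbb E[Y_{m^*}]+\tfrac12\mathbb E\big[\max_mU_m\big]-o(\Delta).\tag{9}$$

**Step 6: The selection score.** The index $m^*$ is uniform and independent of the selection contest. The sum of the top $M$ scores is at least the sum of the maxima of $M$ disjoint groups. Hence $\mathbb E[Y_{m^*}]\ge\Phi(n_0,N)$, where $n_0=s_1-s_0$ and $N=\lfloor s_0^d/M\rfloor$.

We have $s_0+kw=O(T/\log^2\tau)$ and $kn=\theta T-O(k)$. By (6),
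$$\log N=d\tau-\log M-O(d\log\tau)=\Gamma-kh+o(dk),$$
and $dk\le\Gamma/\log\tau$. It follows that
$$n_0=(1-\theta)T\big(1+o(1/\log\tau)\big),\qquad\log N=(1-\theta)\Gamma\big(1+o(1/\log\tau)\big).$$
Since $\log N/n_0=O(1/\tau)$ and $\sqrt T=o(\Delta)$, Lemma B.2(ii) gives
$$\mathbb E[Y_{m^*}]\ge(1-\theta)\sqrt{2T\Gamma}-o(\Delta).\tag{10}$$

**Step 7: The stage scores.** We show that
$$\mathbb E\big[\max_mU_m\big]\ge k\sqrt{2nh}-o(\Delta)=\theta\sqrt{2T\Gamma}-o(\Delta).\tag{11}$$
The equality follows from the definition of $n$ and from (6).

*Case $d>b$.* Here $\mathbb E[U_1]=k\Phi(n,2^d)$ and $n\le T/\tau$. Thus $k\sqrt n\le\Delta/\sqrt d=o(\Delta)$, and (11) follows from Lemma B.2(ii) and (6).

*Case $d\le b$.* We change measure. Choose $\alpha$ with $n\kappa(\alpha)=h$. Let $P$ be the law of the signs in one stage contest. Let $Q$ be the law obtained by choosing one contestant uniformly and giving its signs mean $\alpha$. Then
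$$\frac{dQ}{dP}=2^{-d}\sum_c\Lambda_c,$$
where $\Lambda_c$ is the product of $1+\alpha\chi$ over the signs $\chi$ of contestant $c$.

Let $\Lambda$ denote this product for the chosen contestant. Then $\mathbb E_Q[\log\Lambda]=h$, and each other $\Lambda_c$ has mean 1. Applying Jensen's inequality to the other contestants gives
$$\mathrm{KL}(Q\|P)\le\mathbb E_Q\big[\log(1+2^{-d}\Lambda)\big]=h-d\log2+\mathbb E_Q\big[\log(1+2^d/\Lambda)\big].$$
Since $\log(1+x)\le\sqrt x$, the last expectation is at most
$$2^{d/2}\Big(\frac{\sqrt{1+\alpha}+\sqrt{1-\alpha}}2\Big)^n\le2^{d/2}e^{-n\alpha^2/8}\le2^{b/2}e^{-b^2/8}\le e^{-b}.$$

Under $Q^{\otimes k}$, the variable $U_1$ is at least the total score of the chosen contestants. That total has mean $kn\alpha$ and variance at most $kn$. So the event $A=\{U_1\ge kn\alpha-b^2\sqrt{kn}\}$ has $Q^{\otimes k}(A)\ge1-b^{-4}$. The data processing inequality gives
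$$Q^{\otimes k}(A)\log\frac1{P^{\otimes k}(A)}\le k\,\mathrm{KL}(Q\|P)+\log2.$$
Using $h=b^2$ and $k/b\to\infty$, we obtain
$$\log\frac1{P^{\otimes k}(A)}\le(1+2b^{-4})\big(k(h-d\log2+e^{-b})+1\big)\le k(h-d\log2+1/b)\le\log M.$$

The $U_m$ are i.i.d., so at least one of them reaches $kn\alpha-b^2\sqrt{kn}$ with probability at least $1-1/e$. Their maximum is a maximum of sums of $kn$ signs. By Lemma B.2(i),
$$\mathbb E\big[\max_mU_m\big]\ge kn\alpha-(b^2+3)\sqrt T.$$
Finally, $b^2\sqrt T=o(\Delta)$, and (5) and (6) give $kn\alpha\ge k\sqrt{2nh}\,(1-O(1/\tau))$. This proves (11).

Substituting (10) and (11) into (9) yields $R_T\ge\sqrt{T\Gamma/2}-o(\Delta)$. □

## D PROOF OF THEOREM 5.3

By Lemma B.1 with $\gamma=\delta/2$, it suffices to force the stated regret on every rank-based learner with probability at least $2\delta$.

**A common estimate.** Suppose that $k$ contests are run one after another, each with $n$ rounds and $N\ge2$ contestants, where $kn\ge T/4$. Suppose also that:

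- in each round, the signs are fair and independent given the past, the learner's choice and the positions of the contestants;
- some final expert lies inside all $k$ winners.

If $Z_1,\dots,Z_k$ are the winning scores, then
$$\hat R_T\ge G:=(L_T-T/2)+\tfrac12\sum_jZ_j.$$
The first term is a martingale with increments bounded by $1/2$. Lemma B.2 therefore gives
$$\mathbb E[G]\ge c_1\min\{T,\sqrt{Tk\log N}\}\ge c_1\sqrt{T\log2},\qquad\operatorname{Var}(G)\le3T/2.$$
By the Paley–Zygmund inequality, $\mathbb P(G\ge\mathbb E[G]/2)\ge(\mathbb E[G])^2/(4\mathbb E[G^2])$. Hence, for a universal $c_2>0$,
$$\mathbb P\Big(\hat R_T\ge\tfrac{c_1}2\min\{T,\sqrt{Tk\log N}\}\Big)\ge c_2.\tag{12}$$
Set $\delta_0=c_2/2$.

**Case $u/\log u\le\log T$.** Let $\mu_0$ be uniform. In the last $\lceil T/2\rceil$ rounds, run one contest among all experts of round $\lfloor T/2\rfloor$. Then $\log N\ge d\log(T/2)$, and (12) proves the theorem in this case.

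**Case $u/\log u>\log T$.** Here $u>2\log T$, so $\delta=Te^{-u}<e^{-u/2}$. Put
$$k=\Big\lfloor\min\Big\{\frac T2,\frac u{4\log u}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\frac T{2k}\Big\rfloor\ge\frac T{4k}.$$
Divide the first $2kn$ rounds into $k$ stages, each with a window of $n$ rounds followed by $n$ contest rounds.

Let $\mu_0$ be the law of $\frac12(\mathbf 1+\beta\zeta)$, where $\beta$ is uniform on $[0,1]$ and $\zeta$ is independent and uniform on $\{-1,1\}^d$. Its marginals are uniform. We generate $X_t=\frac12(\mathbf 1+\beta_t\zeta_t)$ by first drawing all the $\beta_t$.

Let $\mathcal F$ be the event that there are rounds $t_1,\dots,t_k$, with $t_j$ in window $j$, such that $\beta_{t_1}>\dots>\beta_{t_k}$ are the $k$ smallest of $\beta_1,\dots,\beta_T$. Then
$$\mathbb P(\mathcal F)=\frac{n^k}{T(T-1)\cdots(T-k+1)}\ge(4k)^{-k}\ge e^{-u/4}.$$

On $\mathcal F$, the contestants of stage $j$ are the $2^d$ orthants with apex $X_{t_j}$, indexed by their directions in $\{-1,1\}^d$. Draw the signs of this contest for these indices, and set $\zeta_{t_j}$ equal to minus the winning direction. Draw all other $\zeta_t$ independently and uniformly. Off $\mathcal F$, draw every $\zeta_t$ in this way and run no contests. The winning directions are independent and uniform, so the points are i.i.d. from $\mu_0$.

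We check the two conditions of the common estimate, given $\mathcal F$. In any coordinate, the order of two points is determined by the sign of the point with the larger $\beta$. Throughout contest $j$, the value $\beta_{t_j}$ is the smallest seen so far. The ranks up to the end of this contest therefore do not depend on $\zeta_{t_j}$, and hence not on the signs of this or any later contest. The positions of the contestants are determined by $t_j$ and these ranks. This gives the first condition. For the second, the centre of the cube lies in every winning orthant, and so does the final expert containing it.

Thus (12) holds conditionally on $\mathcal F$, with $N=2^d$. With probability at least $c_2e^{-u/4}\ge2\delta$, the regret is at least
$$\tfrac{c_1}2\min\{T,\sqrt{dTk\log2}\}\ge c\min\Big\{T,\sqrt{dT(\log T+u/\log u)}\Big\}.\qquad\square$$
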